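\documentclass[reqno]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\DynReg}{\operatorname{DynReg}}

\begin{document}

\title[Online optimization with noisy parameters]
{Online Non-Convex Optimization with Noisy Parameters:\\ The Price of Nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A learner faces losses $\ell(x;\theta_t)$, possibly non-convex in $x$, and receives one unbiased estimate of $\theta_t$ per stage. When $\ell$ is affine in $\theta$, this gives an unbiased loss model and regret of order $\sqrt T$. We determine the regret when it is not. If $\ell$ is $\beta$-H\"older in $\theta$ and the parameters have path length at most $P\in[1,T]$, the minimax static regret is, up to constant factors,
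\[
\sqrt T+P+T\Big(\frac{P}{T\log(eT/P)}\Big)^{\beta/3}.
\]
Thus smoothness in the parameter helps up to the third derivative and no further. The rate is attained by dual averaging with a new multiscale loss model, for noise of unknown law and finite variance, and without knowledge of $P$. The lower bound comes from two environments that have opposite optimal actions and exactly the same law of observations.
\end{abstract}

\maketitle

\section{Introduction}

We study a repeated decision problem whose losses belong to a known parametric family:
\begin{enumerate}
\item At stage $t=1,\dots,T$, the learner picks $x_t$ in a compact convex set $\K\subset\R^n$ and incurs the loss $\ell_t(x_t)=\ell(x_t;\theta_t)$. The parameter $\theta_t\in\R^m$ is hidden.
\item The learner's only feedback is a noisy measurement $\hat\theta_t$ with mean $\theta_t$.
\end{enumerate}
With exact measurements, randomized policies achieve regret of order $\sqrt T$ even if $\ell$ is non-convex in $x$ \cite{KBTB15,SN20}. H\'eliou, Martin, Mertikopoulos and Rahier \cite{HMMR20} extended this guarantee, up to a logarithm, to learners who only have an unbiased \emph{model} of each loss function. The protocol above is their first example. As they point out, the plug-in model $\ell(\cdot\,;\hat\theta_t)$ is unbiased when $\ell$ depends linearly on $\theta$.

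Many losses do not. The parameter may be a demand entering a newsvendor cost, or a sensor reading fed to a neural network. The plug-in model then has a bias of constant size, and the guarantee of \cite{HMMR20} becomes linear in $T$. Some such failure is inevitable: Cesa-Bianchi, Shalev-Shwartz and Shamir \cite{CSS10} showed that learning from a single noisy copy of each instance is impossible in general. Their remedy was to request several independent copies per stage, for losses that are convex and analytic.

\medskip
\paragraph{\textbf{Our contributions and related work.}}
When the parameter moves slowly, earlier measurements are imperfect substitutes for the missing copies. This suggests the following question:
\begin{quote}\centering\itshape
With one measurement per stage, how does the optimal regret depend on the nonlinearity of the loss and on the motion of the parameter?
\end{quote}
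We measure the former by the H\"older exponent $\beta$ of $\ell$ in $\theta$, and the latter by the path length $P$. Our contributions are as follows.
\begin{enumerate}
\item We construct a loss model that splits $\ell$ into polynomials in $\theta$ of dyadic degrees and estimates each from its own window of past measurements.
\item We show that dual averaging with this model attains the static rates of Table~\ref{tab}. The policy uses neither $P$ nor the law of the noise.
\item We prove matching lower bounds for every $\beta>0$ and $1\le P\le T$. They hold for a known one-bit channel and for losses that are affine in $x$, so the same rates are optimal in online convex optimization.
\end{enumerate}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
Dependence on $\theta$ & Static regret & Dynamic regret\\
\midrule
Affine & $\sqrt T$ \ \cite{HMMR20} & $T^{2/3}P^{1/3}$ \ (cf.\ \cite{BGZ15})\\
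$\beta\ge3$ & $\boldsymbol{\sqrt T+P}$ & $T^{2/3}P^{1/3}$\\
$1<\beta<3$ & $\boldsymbol{\sqrt T+T^{1-\beta/3}(P/L)^{\beta/3}}$ & $T^{2/3}P^{1/3}$\\
$0<\beta\le1$ & $\boldsymbol{T^{1-\beta/3}(P/L)^{\beta/3}}$ & $T^{1-\beta/3}P^{\beta/3}$\\
\bottomrule
\end{tabular}
\medskip
\caption{Minimax regret for $1\le P\le T$, with $L=\log(eT/P)$. The entries in bold are our main result and are exact up to constants. The bound of \cite{HMMR20} ignores logarithms.}
\label{tab}
\end{table}

In online learning, the closest works are \cite{HMMR20,CSS10}. Resler and Mansour \cite{RM19} study noise applied to the losses themselves. Baby and Wang \cite{BW19} forecast a scalar sequence of path length $P$ under sub-Gaussian noise with total squared error $\tilde O(T^{1/3}P^{2/3})$. Linearizing $\ell$ at such a forecast is a natural route to our exponents for $\beta\le2$. However, the resulting bound stops improving at $\beta=2$, and it misses the negative power of the logarithm.

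Our main tools come from the estimation of nonsmooth functionals. Polynomial approximation for upper bounds and moment matching for lower bounds go back to Lepski, Nemirovski and Spokoiny \cite{LNS99} and Cai and Low \cite{CL11}. Sharp logarithmic gains of the kind found here are known for $L_r$-norms in Gaussian white noise \cite{HJM20} and for mixtures of binomials \cite{VKVK19}. Those results are offline and use the law of the noise. The ingredients that we add are windows whose length depends on the degree, a regret analysis for models that are only accurate unconditionally, and a ``repair'' step that turns close observation laws into equal ones. The last step is what produces $\log(T/P)$ rather than $\log T$.

Our results have two limitations. The parameter sequence is fixed before play, although the noise may react to the past. Also, all dimensions are treated as constants, and we do not address computation in high dimension.

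\section{Setup and preliminaries}

\subsection{The model}
The set $\K$ has more than one point, and the parameters lie in $\Theta=[-1,1]^m$. We write $\Theta^+=[-2,2]^m$ and denote the Euclidean norm by $|\cdot|$.

\begin{assumption}\label{asm:loss}
Let $\beta>0$ and $k=\lceil\beta\rceil-1$. The function $\ell\colon\K\times\Theta^+\to\R$ is known to the learner, and:
\begin{enumerate}
\item $\ell(\cdot\,;\theta)$ is $1$-Lipschitz for every $\theta$.
\item For every $x$, the partial derivatives of $\ell(x;\cdot)$ of orders $0,\dots,k$ are bounded by $1$, and those of order $k$ are $(\beta-k)$-H\"older with constant $1$.
\end{enumerate}
\end{assumption}

Up to scaling, the absolute loss of a ReLU network with weights $x$ and input $\theta$ has $\beta=1$, the Huber loss has $\beta=2$, and a smooth loss has every $\beta$.

\subsection{Feedback}
Let $\F_t$ be the history up to the end of stage $t$, and fix $M\ge1$.

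\begin{assumption}\label{asm:noise}
The sequence $\theta_1,\dots,\theta_T\in\Theta$ is deterministic, and
\[
\sum_{t=2}^{T}|\theta_t-\theta_{t-1}|\le P,\qquad
\E[\hat\theta_t\mid\F_{t-1}]=\theta_t,\qquad
\E[|\hat\theta_t|^2\mid\F_{t-1}]\le M^2 .
\]
\end{assumption}

We always take $1\le P\le T$. For $t\le0$ we set $\theta_t=\hat\theta_t=0$ and let $\F_t$ be trivial. This adds at most $\sqrt m$ to the path length.

\begin{example}[One-bit measurements]\label{ex:bit}
Let $m=1$ and let the $\hat\theta_t\in\{-1,1\}$ be independent with means $\theta_t$. Take $\ell(x;\theta)\propto x(\theta^2-1/2)$ on $\K=[-1,1]$. If $\theta_t\equiv0$, the best action is $1$. If the $\theta_t$ are independent fair signs, the best action is $-1$. The learner sees fair coin flips in both cases, so every policy has linear regret in one of them. In each case the function $\ell_t$ does not depend on $t$. Hence the variation $\sum_t\|\ell_{t+1}-\ell_t\|_\infty$ used in \cite{BGZ15,HMMR20} cannot replace $P$.
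\end{example}

\subsection{Measures of regret}
The learner draws $x_t$ from a mixed strategy $q_t$. With $\ip{f}{q}=\int f\,dq$, the static and dynamic regret are
\[
\Reg(T)=\sum_{t=1}^T\ip{\ell_t}{q_t}-\min_{x\in\K}\sum_{t=1}^T\ell_t(x),
\qquad
\DynReg(T)=\sum_{t=1}^T\Big[\ip{\ell_t}{q_t}-\min_{\K}\ell_t\Big].
\]
The minimax regret is $\mathcal R_\beta(T,P)=\sup_\ell\inf_{\rm policy}\sup_{\theta,\hat\theta}\E[\Reg(T)]$, where the suprema are taken under Assumptions~\ref{asm:loss} and~\ref{asm:noise}. The letters $c$ and $C$ denote positive constants that depend only on $\K,m,\beta,M$ and may change from line to line. The symbol $\asymp$ means equality up to such constants.

\section{Blossom models and dual averaging}

A loss with $\beta>3$ satisfies Assumption~\ref{asm:loss} with $\beta=3$ after scaling by a constant. We therefore assume $\beta\le3$ when constructing and analyzing the policy.

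\subsection{Polynomial vs.\ general losses}
Under the channel of Example~\ref{ex:bit}, the conditional mean of any statistic given $\F_{t-1}$ is affine in $\theta_t$. So a nonlinear loss has no model that is unbiased in the conditional sense of \cite{HMMR20}. Products of different measurements still have useful unconditional means: for instance, $\E[\hat\theta_{t-1}\hat\theta_t]=\theta_{t-1}\theta_t$. The general form of this device is classical \cite{Hal46,Ram89}.

\begin{definition}
Let $f$ be a vector-valued polynomial on $\R^m$ of total degree at most $w$. Its \emph{blossom} $f[y_1,\dots,y_w]$ is the unique symmetric function that is affine in each $y_s\in\R^m$ and satisfies $f[y,\dots,y]=f(y)$.
\end{definition}

For any center $\bar\theta\in\R^m$ we have
\begin{equation}\label{eq:blossom}
f[y_1,\dots,y_w]=\sum_{|\nu|\le w}\frac{(w-|\nu|)!}{w!}\,e_\nu\,\partial^\nu f(\bar\theta),
\quad\text{where}\quad
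\sum_\nu e_\nu z^\nu=\prod_{s=1}^w\big(1+z\cdot(y_s-\bar\theta)\big).
\end{equation}
Indeed, the right side is symmetric and affine in each argument, and on the diagonal it is Taylor's formula. The learner can evaluate \eqref{eq:blossom} with $\bar\theta=0$, while the analysis may use a center that depends on the hidden parameters.

The following informal count explains the rates. A general loss is a sum of polynomials of dyadic degree $N$ and size $N^{-\beta}$. A blossom of degree $N$ amplifies noise by about $\exp(CN^2/w)$, which we can afford once $w\approx N^2/\log N$. Drift inside such windows creates a total bias of order
\[
N^{-\beta}\cdot N\cdot wP\approx PN^{3-\beta}/\log N .
\]
For $\beta>3$ the lowest degree dominates. For $\beta<3$ the cost grows with $N$ until it reaches $TN^{-\beta}$, the cost of ignoring that component. This happens at degree
\begin{equation}\label{eq:Nstar}
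N_*=\big((T/P)\log(eT/P)\big)^{1/3}.
\end{equation}

\subsection{Formal construction of the algorithm}
Put $\eps=\beta/5$ if $\beta\le1$, and $\eps=(\beta-1)/5$ if $1<\beta\le3$. Let $N_j=2^j$, and let $J$ be the least integer with $N_J^3\ge T\log(eT)$.

\medskip\noindent\emph{The model.}
We use Jackson's theorem in the following form. There are linear operators $A_N$ from $C(\Theta^+)$ to polynomials of total degree at most $N$ such that $\|A_Nf\|_\infty\le C\|f\|_\infty$, and $\|A_Nf-f\|_\infty\le CN^{-\beta}$ for $f$ as in Assumption~\ref{asm:loss}(2). Tensor products of de la Vall\'ee Poussin means of Chebyshev series have these properties \cite{DL93}. Applying them in the variable $\theta$, set
\[
f_0=A_1\ell,\qquad f_j=A_{N_j}\ell-A_{N_{j-1}}\ell\quad(j\ge1).
\]
Each $f_j$ is a polynomial in $\theta$ whose values are functions on $\K$. For an integer constant $\kappa\ge2$, fixed in Lemma~\ref{lem:model}, define
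\begin{equation}\label{eq:model}
w_j=\Big\lceil\frac{\kappa\,4^j}{j+1}\Big\rceil,\qquad
\hat\ell_{t,j}=f_j[\hat\theta_{t-w_j+1},\dots,\hat\theta_t],\qquad
\hat\ell_t=\sum_{j=0}^J\hat\ell_{t,j}.
\end{equation}
Since $2N_j\le w_j\le\kappa N_j^2$, the blossoms are well defined.

\medskip\noindent\emph{The regularizer.}
To avoid losing a factor $\sqrt{\log T}$, we combine chaining \cite{CGGG17} with a uniformly convex norm \cite{SST11}. Choose nested sets $\{x_0\}=G_0\subset G_1\subset\dots\subset G_I=G$, with $I=\lceil\log_2T\rceil$, such that $G_i$ is a $2^{-i}\operatorname{diam}(\K)$-net of $\K$ with at most $C2^{in}$ points. For $x\in G_i\setminus G_{i-1}$, let $x^-$ be a nearest point of $G_{i-1}$. With $p=(n+1)\beta/\eps\ge5(n+1)$, define on $\R^G$ the norm
\begin{equation}\label{eq:norm}
\|f\|_*^p=|f(x_0)|^p+\sum_{i=1}^I2^i\sum_{x\in G_i\setminus G_{i-1}}|f(x)-f(x^-)|^p .
\end{equation}
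Let $\|\cdot\|$ be the dual norm on signed measures, and let $\Delta(G)$ be the set of probability measures on $G$. The mirror map is
\[
Q(y)=\operatorname*{arg\,max}_{q\in\Delta(G)}\big\{\ip{y}{q}-\tfrac12\|q\|^2\big\}.
\]
Finally, set $\Gamma=\sum_{j=0}^JN_j^{1-\beta+2\eps}$.

\begin{algorithm}[h]
\caption{Dual averaging with blossom models}\label{alg}
\begin{algorithmic}[1]
\Require $\ell,\beta,M,T$; learning rate $\eta=1/(\Gamma\sqrt T)$; initial score $y_1=0$
\For{$t=1,\dots,T$}
\State play $x_t\sim q_t=Q(\eta y_t)$
\State observe $\hat\theta_t$ and form $\hat\ell_t$ by \eqref{eq:model}
\State set $y_{t+1}=y_t-\hat\ell_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Regret bounds}

\subsection{Static regret guarantees}
We first bound the regret in terms of the \emph{unconditional} bias $b_t=\E[\hat\ell_t]-\ell_t$. All proofs are in the appendices.

\begin{proposition}\label{prop:template}
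For every $q\in\Delta(G)$, Algorithm~\ref{alg} satisfies
\[
\E\sum_{t=1}^T\ip{\ell_t}{q_t-q}\le C\,\Gamma\sqrt T+\E\sum_{t=1}^T\ip{b_t}{q-q_t}.
\]
\end{proposition}

The difficulty is that $q_t$ and $\hat\ell_t$ are computed from overlapping data. Over a window of length $w$, the strategy can move by order $\eta w$. The proof shows that the unpredictable part of this motion is only of order $\eta\Gamma\sqrt w$, and that only this part matters. Estimating the bias then gives our upper bound.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{asm:loss} and~\ref{asm:noise}, Algorithm~\ref{alg} satisfies, for all $P\in[1,T]$ simultaneously,
\[
\E[\Reg(T)]\le C\begin{cases}
\sqrt T+TN_*^{-\beta}&\text{if }\beta<3,\\
\sqrt T+P&\text{if }\beta\ge3 .
\end{cases}
\]
\end{theorem}

\subsection{Tightness}
Every term above is necessary.

\begin{theorem}\label{thm:lower}
For all $\beta>0$ and $1\le P\le T$, there is a loss satisfying Assumption~\ref{asm:loss}, and affine in $x$, with the following property. Under the channel of Example~\ref{ex:bit}, every policy has
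\[
\E[\Reg(T)]\ge c\big(\sqrt T+P+TN_*^{-\beta}\big)
\]
on some parameter sequence of path length at most $P$.
\end{theorem}

The proof uses two distributions for $\theta$ that differ only at frequencies above $N$. After $w$ measurements, their observation laws differ by about $\exp(-cN^2/w)$. The environment cancels this difference with rare blocks in which $\theta_t=\pm1$, so that it controls the measurements outright. Such a block costs path length of order $w$. It is affordable as soon as the difference is polynomially small in $N$, whatever the horizon.

Since $P\le CTN_*^{-\beta}$ for $\beta<3$ and $TN_*^{-\beta}\le P$ for $\beta\ge3$, the two theorems match.

\begin{corollary}\label{cor}
For all $\beta>0$ and $1\le P\le T$,
\[
\mathcal R_\beta(T,P)\asymp\sqrt T+P+T\Big(\frac{P}{T\log(eT/P)}\Big)^{\beta/3}.
\]
\end{corollary}

In particular, the rate $O(\sqrt T)$ of affine models is out of reach for $\beta<3/2$, even with $P=1$. For $3/2\le\beta<3$ it is attainable exactly when $P=O(T^{1-3/(2\beta)}\log T)$, and for $\beta\ge3$ exactly when $P=O(\sqrt T)$.

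\subsection{Dynamic regret guarantees}
For comparison we record the dynamic rate, which follows from the standard arguments of \cite{BGZ15}.

\begin{proposition}\label{prop:dyn}
With $\gamma=\min\{\beta,1\}$, the minimax dynamic regret is $\asymp T(P/T)^{\gamma/3}$.
\end{proposition}

For losses that are only Lipschitz in $\theta$, competing with one fixed action is therefore almost as hard as competing with the best action of every stage. The two rates differ by exactly $\log^{1/3}(eT/P)$.

\appendix

\section{Basic properties of the regularizer and the models}

For a random $X\in\R^G$, write $\|X\|_{L^2}=(\E\|X\|_*^2)^{1/2}$.

\begin{lemma}\label{lem:norm}
The norm \eqref{eq:norm} has the following properties.
\begin{enumerate}
\item[(a)] $\|q\|\le C$ for all $q\in\Delta(G)$.
\item[(b)] If $N\ge1$, $f$ is $C$-Lipschitz and $\|f\|_\infty\le CN^{-\beta}$, then $\|f\|_*\le CN^{-\beta+\eps}$.
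\item[(c)] $\|Q(y)-Q(y')\|\le C\|y-y'\|_*$. Moreover, for every $q\in\Delta(G)$,
\[
\sum_t\ip{\hat\ell_t}{q_t-q}\le C/\eta+C\eta\sum_t\|\hat\ell_t\|_*^2 .
\]
\item[(d)] Martingale differences $X_u$ in $\R^G$ satisfy $\|\sum_uX_u\|_{L^2}^2\le C\sum_u\|X_u\|_{L^2}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Following the chain $x,x^-,\dots,x_0$ gives $|f(x)|\le\sum_{i\ge0}2^{-i/p}\|f\|_*$, and (a) follows by duality. For (b), put $\delta=N^{-\beta}$. Since $p>n+1$,
\[
\|f\|_*^p\le C\sum_{i\ge0}2^{i(n+1)}\min\{2^{-i},\delta\}^p\le C\delta^{p-n-1},
\]
and $\beta(n+1)/p=\eps$.

The space $(\R^G,\|\cdot\|_*)$ is isometric to a finite-dimensional $\ell^p$ space with $p\ge2$. Hence $\frac12\|\cdot\|_*^2$ is $(p-1)$-smooth and $\frac12\|\cdot\|^2$ is $(p-1)^{-1}$-strongly convex \cite{BCL94}. Smoothness gives (d) with constant $p-1$, because the linear term of each increment has mean zero. Strong convexity and (a) give (c) by the standard analysis of dual averaging \cite{Nes09,SS12}.
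\end{proof}

\begin{lemma}\label{lem:deriv}
For all $j$, all multi-indices $\nu$ and all $\theta\in\Theta$,
\[
\|\partial^\nu f_j(\theta)\|_\infty\le CN_j^{-\beta}(CN_j)^{|\nu|},\qquad
\|\partial^\nu f_j(\theta)\|_*\le CN_j^{-\beta+\eps}(CN_j)^{|\nu|}.
\]
\end{lemma}

\begin{proof}
On $\Theta^+$ we have $\|f_j(\theta)\|_\infty\le CN_j^{-\beta}$. The function $f_j(\theta)$ is $C$-Lipschitz in $x$, because the $A_N$ are linear and uniformly bounded. So Lemma~\ref{lem:norm}(b) proves the case $\nu=0$ on all of $\Theta^+$.

Let $g$ be a univariate polynomial of degree at most $N$ with $|g|\le1$ on $[-2,2]$, and let $|\theta|\le1$. The Bernstein--Walsh inequality states that $|g(2\cos\zeta)|\le e^{N|\operatorname{Im}\zeta|}$ for complex $\zeta$ \cite{DL93}. It implies $|g(z)|\le e^{CN|z-\theta|}$ for $|z-\theta|\le1/2$. For $1\le k\le N$, Cauchy's estimate on the circle of radius $k/(2N)$ gives $|g^{(k)}(\theta)|\le(CN)^k$. Higher derivatives vanish. Apply this, one coordinate at a time, to each norm-one linear functional of $f_j$.
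\end{proof}

The next lemma controls a blossom using second moments only.

\begin{lemma}\label{lem:moment}
Let $f$ be a polynomial of degree at most $w$ with values in a normed space, and suppose that $\|\partial^\nu f\|\le AN^{|\nu|}$ on $\Theta$ for all $\nu$. Let $Y_1,\dots,Y_w$ be an adapted sequence with deterministic conditional means $\vartheta_s\in\Theta$, and put $\bar\theta=w^{-1}\sum_s\vartheta_s$. If $\E[|Y_s-\bar\theta|^2\mid\text{past}]\le S^2$ for all $s$, then
\[
\big(\E\|f[Y_1,\dots,Y_w]-f(\bar\theta)\|^2\big)^{1/2}\le CA\,\lambda\,e^{C\lambda^2},
\qquad\lambda=NS/\sqrt w,
\]
where $C$ depends only on $m$.
\end{lemma}

\begin{proof}
We may assume $S>0$. For $z\in\mathbb C^m$,
\[
\E\big[|1+z\cdot(Y_s-\bar\theta)|^2\mid\text{past}\big]
\le\exp\big(2\operatorname{Re}z\cdot(\vartheta_s-\bar\theta)+|z|^2S^2\big).
\]
The right sides are deterministic, and their linear terms cancel in the product over $s$. Thus the coefficients in \eqref{eq:blossom} satisfy $\E|\sum_\nu e_\nu z^\nu|^2\le e^{w|z|^2S^2}$.

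Fix $|\nu|=k\ge1$ and average over the torus $|z_1|^2=\dots=|z_m|^2=k/(mwS^2)$. Parseval's identity gives $\E[e_\nu^2]\le(emwS^2/k)^k$. There are at most $m^k$ indices with $|\nu|=k$, and $(w-k)!/w!\le(e/w)^k$. By \eqref{eq:blossom} and Minkowski's inequality, the quantity to be bounded is at most
\[
A\sum_{k\ge1}(C\lambda)^kk^{-k/2}\le CA\lambda\sum_{k\ge0}\frac{(C\lambda)^k}{\sqrt{k!}} .
\]
Finally, $\sum_{k\ge0}v^k/\sqrt{k!}\le\sqrt2\,e^{v^2}$ by Cauchy--Schwarz.
\end{proof}

Let $W_{t,j}=\{t-w_j+1,\dots,t\}$. Let $\bar\theta_{t,j}$ and $d_{t,j}$ be the average and the diameter of $(\theta_s)_{s\in W_{t,j}}$. Each increment of the path lies in at most $w_j$ windows, so
\begin{equation}\label{eq:drift}
d_{t,j}\le2\sqrt m,\qquad\sum_{t=1}^Td_{t,j}\le Cw_jP .
\end{equation}
We also write $D_uX=\E[X\mid\F_u]-\E[X\mid\F_{u-1}]$.

\begin{lemma}\label{lem:model}
If the constant $\kappa$ is large enough, then for all $t$ and $j$:
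\begin{enumerate}
\item[(a)] $\|\hat\ell_{t,j}\|_{L^2}\le CN_j^{-\beta+2\eps}$.
\item[(b)] $\E[\hat\ell_{t,j}\mid\F_{t-w_j}]=\E[\hat\ell_{t,j}]$, and $\|\E[\hat\ell_{t,j}]-f_j(\bar\theta_{t,j})\|_\infty\le CN_j^{-\beta+\eps}d_{t,j}$.
\item[(c)] $D_u\hat\ell_{t,j}=0$ for $u\notin W_{t,j}$, and $\|D_u\hat\ell_{t,j}\|_{L^2}\le CN_j^{1-\beta+2\eps}/w_j$ for $u\in W_{t,j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We will use Lemma~\ref{lem:moment} with $N=CN_j$ from Lemma~\ref{lem:deriv}, with $w\in\{w_j-1,w_j\}$, and with $S\le M+2\sqrt m$. In all these cases $\lambda\le CS\sqrt{(j+1)/\kappa}$, where $C$ does not depend on $\kappa$. So we can fix $\kappa$ such that the bound of Lemma~\ref{lem:moment} is at most
\begin{equation}\label{eq:gain}
CAS\,N_j^{\eps}.
\end{equation}
Taking $Y_s=\hat\theta_s$ and the norm $\|\cdot\|_*$ proves (a).

Products of coordinates of distinct measurements are square integrable by Assumption~\ref{asm:noise}, and the blossom is affine in each argument. Hence $\E[\hat\ell_{t,j}\mid\F_u]$ is obtained by replacing $\hat\theta_s$ with $\theta_s$ for all $s>u$. This proves the first claim of (b) and the first claim of (c). The second claim of (b) is \eqref{eq:gain} for $Y_s=\theta_s$, $S=d_{t,j}$ and the norm $\|\cdot\|_\infty$.

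By uniqueness of blossoms, the derivative of $f[y_1,\dots,y_w]$ in the $i$-th coordinate of one argument is $1/w$ times the blossom of $\partial_if$ in the other $w-1$ arguments. For $u\in W_{t,j}$ this gives
\[
D_u\hat\ell_{t,j}=\frac1{w_j}\sum_{i=1}^m(\hat\theta_u-\theta_u)_i\,
(\partial_if_j)[\hat\theta_{t-w_j+1},\dots,\hat\theta_{u-1},\theta_{u+1},\dots,\theta_t].
\]
Each blossom on the right is $\F_{u-1}$-measurable. Its $L^2$ norm is at most $CN_j^{1-\beta+2\eps}$, by \eqref{eq:gain} with $A=CN_j^{1-\beta+\eps}$. Since $\E[|\hat\theta_u-\theta_u|^2\mid\F_{u-1}]\le M^2$, (c) follows.
\end{proof}

\section{Regret derivations}

\subsection{The basic bound}

\begin{proof}[Proof of Proposition~\ref{prop:template}]
Put $z_{t,j}=\hat\ell_{t,j}-\E[\hat\ell_{t,j}]$, so that $\ell_t=\hat\ell_t-\sum_jz_{t,j}-b_t$. Lemma~\ref{lem:model}(a) gives $\|\hat\ell_t\|_{L^2}\le C\Gamma$. By Lemma~\ref{lem:norm}(c),
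\[
\E\sum_t\ip{\hat\ell_t}{q_t-q}\le C/\eta+C\eta T\Gamma^2 .
\]

It remains to treat the terms $z_{t,j}$. At level $i$, a given stage $u$ belongs to at most $w_i$ windows. Lemma~\ref{lem:model}(c) therefore gives
\[
\|D_uy_t\|_{L^2}\le\sum_{i=0}^Jw_i\cdot CN_i^{1-\beta+2\eps}/w_i=C\Gamma .
\]
Fix $t$ and $j$, and let $\tilde y=\E[y_t\mid\F_{t-w_j}]$. Then $y_t-\tilde y=\sum_{u\in W_{t,j}}D_uy_t$, so Lemma~\ref{lem:norm}(d) yields
\[
\|y_t-\tilde y\|_{L^2}\le C\Gamma\sqrt{w_j}\le C\Gamma N_j .
\]
By Lemma~\ref{lem:model}(b) we have $\E\ip{z_{t,j}}{Q(\eta\tilde y)-q}=0$. Since $Q$ is Lipschitz,
\begin{align*}
|\E\ip{z_{t,j}}{q_t-q}|
&=|\E\ip{z_{t,j}}{Q(\eta y_t)-Q(\eta\tilde y)}|\\
&\le C\eta\,\|z_{t,j}\|_{L^2}\|y_t-\tilde y\|_{L^2}
\le C\eta\Gamma N_j^{1-\beta+2\eps}.
\end{align*}
The sum over $t$ and $j$ is at most $C\eta T\Gamma^2$. Substituting $\eta=1/(\Gamma\sqrt T)$ completes the proof.
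\end{proof}

\subsection{Static regret guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Proposition~\ref{prop:template} with $q$ the point mass at a best action in $G$. This action is deterministic, and its total loss exceeds the minimum over $\K$ by at most $\operatorname{diam}(\K)$.

Note that $N_J\ge N_*$. If $\beta>1$, then $\Gamma\le C$. If $\beta\le1$, then $\Gamma\le CN_J^{7/5-\beta}$ and $N_J^{7/5}\le C\sqrt T$, so $\Gamma\sqrt T\le CTN_*^{-\beta}$. Also, $\|\ell_t-\sum_{j\le J}f_j(\theta_t)\|_\infty\le CN_J^{-\beta}$. This truncation contributes at most $CTN_*^{-\beta}$, which is at most $CP$ when $\beta=3$. It remains to bound
\[
\mathcal B=\E\sum_{t=1}^T\sum_{j=0}^J\ip{b_{t,j}}{q-q_t},
\qquad b_{t,j}=\E[\hat\ell_{t,j}]-f_j(\theta_t).
\]

\smallskip\noindent\emph{The case $\beta<3$.}
Let $\psi(v)=\min\{v,v^\eps\}$, a concave increasing function. Lemmas~\ref{lem:deriv} and~\ref{lem:model}(b) give
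\[
\|b_{t,j}\|_\infty\le CN_j^{-\beta}\big(N_j^\eps d_{t,j}+\min\{1,N_jd_{t,j}\}\big)
\le CN_j^{-\beta}\psi(N_jd_{t,j}),
\]
where the last step uses $d_{t,j}\le2\sqrt m$. By Jensen's inequality and \eqref{eq:drift},
\[
\mathcal B\le CT\sum_{j\ge0}2^{-\beta j}\psi(u_j),\qquad u_j=\frac{8^jP}{(j+1)T}.
\]
Let $k$ be the least integer with $2^k\ge N_*$. Then $k+1\ge c\log(eT/P)$, so $u_k\le C$. Consequently,
\[
u_{k+i}\le C8^i\quad(i\ge0),\qquad u_{k-i}\le C(i+1)8^{-i}\quad(1\le i\le k).
\]
Since $3\eps<\beta<3$, we obtain
\[
\mathcal B\le CT2^{-\beta k}\Big(\sum_{i\ge0}2^{(3\eps-\beta)i}+\sum_{i\ge1}(i+1)2^{(\beta-3)i}\Big)\le CTN_*^{-\beta}.
\]

\smallskip\noindent\emph{The case $\beta=3$.}
Here the preceding sum is no longer geometric, and we need cancellation. Let $\tilde f_{t,j}=w_j^{-1}\sum_{s\in W_{t,j}}f_j(\theta_s)$, and write
\[
b_{t,j}=\big[\E[\hat\ell_{t,j}]-f_j(\bar\theta_{t,j})\big]
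+\big[f_j(\bar\theta_{t,j})-\tilde f_{t,j}\big]
+\big[\tilde f_{t,j}-f_j(\theta_t)\big].
\]
We bound the contributions of the three brackets to $\mathcal B$ in turn.

(1) By Lemma~\ref{lem:model}(b) and \eqref{eq:drift}, the first contributes at most $CP\sum_jN_j^{-3+\eps}w_j\le CP$.

(2) Expand $f_j$ around $\bar\theta_{t,j}$. The linear term averages to zero, so the second bracket has supremum norm at most $C8^{-j}\min\{1,2^jd_{t,j}\}^2$.

Let $v_u=|\theta_u-\theta_{u-1}|$ for $1\le u\le T$, let $v_u=0$ otherwise, and put $v(U)=\sum_{u\in U}v_u$. Take nested partitions $\mathcal U_j$ of $\mathbb Z$ into intervals of length $\kappa4^j$. A window $W_{t,j}$ meets at most two intervals of $\mathcal U_j$, and each interval meets at most $2\kappa4^j$ windows. So the contribution is at most a constant times
\[
\sum_j2^{-j}\sum_{U\in\mathcal U_j}\min\{1,2^jv(U)\}^2
=\sum_{u:\,v_u>0}v_u\sum_j\min\{s_{u,j},1/s_{u,j}\},
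\]
where $s_{u,j}=2^jv(U)$ for the interval $U\in\mathcal U_j$ that contains $u$. Nesting gives $s_{u,j+1}\ge2s_{u,j}$, so the inner sum is at most $4$. The contribution is therefore at most $CP$.

(3) Let $R_\tau=\sum_{t=1}^\tau\sum_j[\tilde f_{t,j}-f_j(\theta_t)]$. For each lag $i<w_j$, the sum $\sum_{t=1}^\tau[f_j(\theta_{t-i})-f_j(\theta_t)]$ telescopes to at most $2i$ terms. Hence
\[
\|R_\tau\|_*\le C\sum_jw_jN_j^{-3+\eps}\le C .
\]
Summation by parts and Lemma~\ref{lem:norm}(a,c) bound the third contribution by
\[
C+C\sum_{t<T}\E\|q_{t+1}-q_t\|\le C+C\eta T\Gamma\le C\sqrt T .
\]
Thus $\mathcal B\le C(P+\sqrt T)$.
\end{proof}

\section{Derivations for the lower bounds}

In the lower bounds we use only the first coordinate of $\theta$, measured as in Example~\ref{ex:bit}. The other coordinates of $\theta_t$ and $\hat\theta_t$ are zero. Fix an affine map $a$ from $\K$ onto $[-1,1]$.

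We will use one elementary fact. If $0<\delta\le1/4$ and $w\le1/(16\delta^2)$, then
\begin{equation}\label{eq:tv}
\text{the laws of $w$ measurements at $\theta=\delta$ and at $\theta=-\delta$ have total variation at most $1/2$.}
\end{equation}
This follows from Pinsker's inequality, because one measurement has divergence $\delta\log\frac{1+\delta}{1-\delta}\le3\delta^2$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to prove each of the three terms separately and keep the loss that gives the largest.

For $\sqrt T$, take $\ell=c\,a(x)\sin\theta$ and $\theta_t\equiv\sigma\delta$, where $\sigma$ is a fair sign and $\delta=1/(4\sqrt T)$. By \eqref{eq:tv}, $\E[\sigma a(x_t)]\ge-1/2$. The expected regret is thus at least $\frac c2T\sin\delta$.

This also proves the theorem for bounded $T$, so assume that $T$ is large. Let $N\ge N_0$ be an integer, where $N_0$ is a large integer constant, and put $w=\lfloor N^2/(2\log N)\rfloor$.

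\smallskip\noindent\emph{Step 1: two distributions for the parameter.}
Let $\Lambda(\varphi)\propto\big(\sin(N\varphi/2)/\sin(\varphi/2)\big)^4$ be the Jackson kernel, normalized as a probability density on $[-\pi,\pi]$. It is a trigonometric polynomial of degree $2N-2$, and $\int|\varphi|\Lambda\le C/N$ \cite{DL93}.

Let $g(\varphi)=\cos(4N\varphi)$. Then $\int\Lambda g=0$ and $\int\Lambda g^2=1/2$. Moreover, $\Lambda g$ has at most $8N$ nonzero Fourier coefficients, all at frequencies $|k|\ge2N$. In particular, $\Lambda\cdot(1+\sigma g)$ is a probability density for $\sigma=\pm1$.

\smallskip\noindent\emph{Step 2: the observation laws are close.}
At $\theta=\sin\varphi$, a string $y\in\{-1,1\}^w$ is observed with probability
\[
p_y(\varphi)=\prod_{s=1}^w\frac{1+y_s\sin\varphi}2=\sum_kc_{y,k}e^{ik\varphi}.
\]
For real $u$ we have $|1\pm\sin(\varphi-iu)|=\cosh u\pm\sin\varphi$. Hence $\sum_y|p_y(\varphi-iu)|=\cosh^wu\le e^{wu^2/2}$. The $k$-th Fourier coefficient of $p_y(\cdot-iu)$ is $e^{ku}c_{y,k}$, so the choice $u=k/w$ gives $\sum_y|c_{y,k}|\le e^{-k^2/(2w)}$.

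Put $\mu(y)=\int\Lambda p_y$ and $r(y)=\int\Lambda g\,p_y$. By Step 1,
\[
\sum_yr(y)=0,\qquad\rho:=\sum_y|r(y)|\le8Ne^{-2N^2/w}\le8N^{-3}.
\]

\smallskip\noindent\emph{Step 3: the repair.}
Draw a fair sign $\sigma$. Given $\sigma$, draw $B\le T/w$ independent blocks of $w$ parameters as follows.
\begin{itemize}
\item With probability $1/(1+\rho)$ the block is \emph{regular}. Draw $\varphi$ with density $\Lambda\cdot(1+\sigma g)$, and set $\theta_t=\sin\varphi$ throughout the block.
\item Otherwise it is a \emph{repair} block. Draw $y\in\{-1,1\}^w$ with probability $(|r(y)|-\sigma r(y))/\rho$, and use $y_1,\dots,y_w$ as the parameters.
\end{itemize}
After the last block, set $\theta_t=\sin(\pi/(8N))$. The whole sequence is drawn before play.

In a repair block the measurements equal the parameters. So the observed string of a block has the law
\[
\frac{\mu(y)+\sigma r(y)+|r(y)|-\sigma r(y)}{1+\rho}=\frac{\mu(y)+|r(y)|}{1+\rho},
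\]
which does not depend on $\sigma$. It follows that the measurements of earlier blocks are independent of the pair formed by $\sigma$ and the current block.

Route the path through $0$ between blocks. A regular block then adds at most $2|\varphi|$ to its length, a repair block adds at most $2w$, and the final move adds at most $1/N$. Since $\rho w\le8/N$, the expected path length is at most $C_1B/N$ for a universal constant $C_1$, whenever $B\ge1$. Choose
\[
B=\big\lfloor\min\{T/w,\;NP/(16C_1)\}\big\rfloor .
\]
We take $N_0\ge16C_1$, so that $B\ge1$ if $w\le T$. By Markov's inequality, the path length exceeds $P$ with probability at most $1/16$.

\smallskip\noindent\emph{Step 4: the loss.}
Fix a smooth $\chi\colon\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-\frac34,\frac34]$. Define
\[
H(\theta)=\chi(\theta)\cos(4N\arcsin\theta),\qquad
\ell(x;\theta)=c_0N^{-\beta}a(x)H(\theta),
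\]
with $H=0$ where $\chi=0$. For each fixed $k$ we have $\|H^{(k)}\|_\infty=O(N^k)$, so Assumption~\ref{asm:loss} holds for a small constant $c_0$. Also, $H(\sin\varphi)=g(\varphi)$ for $|\varphi|\le1/2$, and the loss is zero after the last block. Comparing with an action at which $a=-\sigma$ gives
\[
\Reg(T)\ge c_0N^{-\beta}Z,\qquad Z=\sum_{t\le Bw}\big(\ip{a}{q_t}+\sigma\big)H(\theta_t).
\]

Fix $t\le Bw$ and condition on its block being regular. Then $\varphi$ has marginal density $\Lambda$, and $\E[\sigma g(\varphi)]=\int\Lambda g^2=1/2$. Condition further on the measurements of earlier blocks and on the learner's private randomness. By Step 3, this leaves the law of the current block unchanged. Now $\ip{a}{q_t}$ is a function $\alpha(y)\in[-1,1]$ of the current string, and
\[
\big|\E[\ip{a}{q_t}\,g(\varphi)]\big|=\Big|\sum_y\alpha(y)r(y)\Big|\le\rho .
\]
Repair blocks and the event $|\varphi|>1/2$ have total probability at most $C/N$. Each summand of $Z$ therefore has mean at least $1/2-C/N\ge1/4$.

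Since $|Z|\le2Bw$, discarding the paths longer than $P$ lowers $\E[Z]$ by at most $Bw/8$. Hence some sequence of path length at most $P$ has
\begin{equation}\label{eq:lower}
\E[\Reg(T)]\ge c_0N^{-\beta}Bw/8\ge cN^{-\beta}\min\{T,\;PN^3/\log N\}.
\end{equation}

\smallskip\noindent\emph{Step 5: the choice of $N$.}
For $N=N_0$, the right side of \eqref{eq:lower} is at least $cP$. For $N=\lceil N_0N_*\rceil$ we have $\log N\le C\log(eT/P)$, so it is at least $cTN_*^{-\beta}$. In both cases $w\le N^2\le T$ for large $T$, as Step 3 requires.
\end{proof}

\section{Derivations for the dynamic regret}

\begin{proof}[Proof of Proposition~\ref{prop:dyn}]
For the upper bound, let $w=\lceil(T/P)^{2/3}\rceil$. Let $\tilde\theta_t$ be the projection onto $\Theta$ of the average of $\hat\theta_{t-w},\dots,\hat\theta_{t-1}$, and play a minimizer of $\ell(\cdot\,;\tilde\theta_t)$. The regret of stage $t$ is at most $C|\tilde\theta_t-\theta_t|^\gamma$, and
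\[
\sum_t\E|\tilde\theta_t-\theta_t|\le C\big(T/\sqrt w+wP\big)\le CT(P/T)^{1/3}.
\]
Jensen's inequality gives the claim.

For the lower bound, put $\delta=\frac14(P/T)^{1/3}$ and $w=\lfloor1/(16\delta^2)\rfloor$. On consecutive blocks of length $w$, let $\theta_t=\pm\delta$ with independent fair signs. The path length is at most $2\delta T/w\le64\delta^3T=P$. Take $\ell=c\,a(x)\,\delta^\beta\sin(\theta/\delta)$ if $\beta\le1$, and $\ell=c\,a(x)\sin\theta$ otherwise. By \eqref{eq:tv}, every stage has expected regret at least $c\delta^\gamma$.
\end{proof}

\end{document}
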